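\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ngof}{n_{\mathrm{gof}}}
\newcommand{\nest}{n_{\mathrm{est}}}

\title{Shifting the Burden of Proof in AI Regulation:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator can audit a black-box AI service on its own, or it can ask the provider to stake a fee on a test of the provider's choosing. How much evidence can the second approach save? We answer this question for every requirement whose compliant class is convex. Such requirements include checklists and worst-group guarantees, which one-sample mechanisms generally cannot enforce. If a mechanism of any form uses $n$ samples on $K$ outcomes, deters non-compliant providers and leaves compliant ones a constant margin, then the regulator can decide compliance unaided from $O(n^2\log(1+\sqrt K/n))$ samples. This bound is optimal up to a constant factor for all $n\ge2$ and $K\ge4$. A two-sided version holds for arbitrary requirements. It reduces testing between any two composite hypotheses to testing simple hypotheses, at the same optimal cost. The same number of private samples also lets a provider choose a profitable licence without knowing its own type. Finally, we prove a square-root form of Fano's inequality for testing. It implies that goodness-of-fit testing costs at least the square root of estimation, $\ngof(\varepsilon)\gtrsim\sqrt{\nest(11\varepsilon)}/\varepsilon$, over every bounded convex set in the Gaussian sequence model. Earlier work established a relation of this form for orthosymmetric sets.
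\end{abstract}

\section{Introduction}

Providers of AI systems know much more about them than regulators do. Several proposals for AI governance therefore move the work of demonstrating compliance away from the regulator \citep{hadfield,singh}. Principal--agent hypothesis testing \citep{bates} gives this idea a statistical form. The provider pays a fee and selects a licence from a menu, and the value of the licence depends on evidence collected afterwards. A good menu makes entry unprofitable for non-compliant providers and profitable for compliant ones.

Singh, Rodemann, Verma, Chau and Muandet \citep{singh} call this a \emph{perfect market outcome}. For licences that depend on one observation, they show that it is attainable exactly when the non-compliant distributions form a credal set, that is, a closed convex set. They also point out that many requirements have the opposite shape. To pass a checklist, or to be accurate on every subgroup, is to satisfy a family of linear constraints. It is then the \emph{compliant} class that is convex. They identify non-credal requirements as the main remaining challenge.

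A licence based on several observations is not limited to convex non-compliant sets. But given enough observations, the regulator can decide compliance without any help. The question that matters is therefore quantitative: \emph{how much evidence does shifting the burden of proof save?} Our main results (Theorems~\ref{thm:main} and~\ref{thm:tight}) determine the largest possible saving. \textbf{If the compliant class is convex, every $n$-sample mechanism with constant margin can be replaced by a direct audit of size $O(n^2\log(1+\sqrt K/n))$, and no smaller bound holds.} Here $K$ is the number of outcomes. Up to a logarithm, the provider's knowledge can reduce the required evidence to its square root and no further. The non-compliant class is arbitrary, and the provider may disclose any amount of information over any number of rounds.

\textbf{Our Contributions.} We prove the square-root law on general evidence spaces, together with a two-sided version that needs no convexity, and we show that both are optimal. We deduce that a provider needs only $O(n^2\log(1+\sqrt K/n))$ private samples in place of exact knowledge of its type (Theorem~\ref{thm:private}). We then derive two consequences for statistics. The sample complexity of any composite-versus-composite problem is determined, up to a near-quadratic factor, by simple-versus-composite problems (Corollary~\ref{cor:pivot}). Over a convex class, the packings used in Fano's method for estimation also give lower bounds for testing, with $\log M$ replaced by $\sqrt{\log M}$ (Theorem~\ref{thm:fano}). This removes the orthosymmetry assumption from the testing--estimation inequality of Jia and Polyanskiy \citep{jia} (Corollary~\ref{cor:est}). All proofs are in the appendix.

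\section{Preliminaries}

We first fix notation and define the two quantities that appear in the main bound.

\textbf{Notation and problem formulation:} A provider's \emph{type} is a distribution $P$ on a measurable evidence space $\cZ$. The regulator observes independent draws $Z_1,Z_2,\dots$ from $P$. It wishes to deter a nonempty class $\cP_0$ and to retain a nonempty class $\cP_1$. For a metric $r$, a typical choice is $\cP_0=\{r\le\tau\}$ and $\cP_1=\{r\ge\tau+\varepsilon\}$. We assume that all types have densities with respect to one $\sigma$-finite measure, which is automatic when $\cZ$ is countable.

A \emph{test} is a measurable map $\phi:\cZ^n\to[0,1]$, and $P^n\phi$ is its expectation under $n$ draws from $P$. We write $\co(\Theta)$ for the set of finite mixtures of a class $\Theta$. A provider realises such a mixture by routing each query to a randomly chosen model. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise, and
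\[
\Psi(n,K):=n^2\log\Big(1+\frac{\sqrt K}{n}\Big).
\]

\subsection{Direct Audits}

Our benchmark is a regulator that receives no help from the provider.

\begin{definition}[Audit complexity]
$N(\cP_0,\cP_1)$ is the least $N$ for which one test $\psi$ satisfies $P^N\psi\le1/4$ for all $P\in\cP_0$ and $Q^N\psi\ge3/4$ for all $Q\in\cP_1$. It is infinite if there is no such $N$.
\end{definition}

A majority vote over $O(\log(1/\delta))$ repetitions reduces both errors to $\delta$.

\subsection{Prediction Risk}

\begin{definition}[Prediction risk]
For a class $\Theta$ and an integer $m\ge0$, let
\[
\rho_m(\Theta):=\inf_S\,\sup_{P\in\Theta}\,\E_{Z_{1:m}\sim P^m}\,\KL\big(P\,\|\,S_{Z_{1:m}}\big),
\]
where $S$ ranges over Markov kernels from $\cZ^m$ to $\cZ$.
\end{definition}

Thus $\rho_0(\Theta)$ is the Kullback--Leibler radius of $\Theta$. It is at most $\log K$ on $K$ outcomes. It is at most $\log B$ if all types have densities bounded by $B$ with respect to one probability measure. In particular, it can be a constant for classes that cannot be learned from any finite sample.

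\section{The Value of Shifting the Burden of Proof}

Following \citep{singh}, fix an entry fee $C$ and a market cap $R$ with $0<C<R$. An $n$-sample \emph{licence} is a measurable map $\pi:\cZ^n\to[0,R]$, and a \emph{mechanism} is a set $\Pi$ of licences. The provider chooses its licence before the evidence is drawn.

\subsection{Mechanisms with a Margin}

\begin{definition}[Obedience and margin]
A mechanism $\Pi$ is \emph{obedient} if $P^n\pi\le C$ for all $P\in\cP_0$ and $\pi\in\Pi$. It has \emph{margin} $\gamma$ if every $Q\in\cP_1$ has a licence $\pi\in\Pi$ with $Q^n\pi>C+\gamma R$.
\end{definition}

The case $\gamma=0$ is the feasibility condition of \citep{singh}. A positive margin is needed as soon as participation has any further cost. The next definition expresses the same idea without prices.

\begin{definition}[Separation]
A type $Q$ is \emph{$(n,\gamma)$-separated} from a class $\cP$ if some test $\phi$ satisfies $Q^n\phi-\sup_{P\in\cP}P^n\phi>\gamma$.
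\end{definition}

\begin{lemma}\label{lem:menu}
If an obedient $n$-sample mechanism has margin $\gamma$, then every $Q\in\cP_1$ is $(n,\gamma)$-separated from $\cP_0$. Conversely, this separation yields an obedient mechanism with margin $\gamma\min\{C,R-C\}/R$.

The first assertion also holds for interactive, randomised protocols that draw at most $n$ samples and end with a payment in $[0,R]$. If $\gamma>0$ and the protocol only draws at most $n$ samples in expectation when a compliant type plays its profitable strategy, the assertion holds with $(\lceil2n/\gamma\rceil,\gamma/2)$ in place of $(n,\gamma)$.
\end{lemma}

A mechanism may thus use a different test for each compliant type, whereas a direct audit must use one test for all of them. Our main theorem bounds the value of this freedom.

\begin{theorem}[Square-root law]\label{thm:main}
Let $n\ge1$ and $0<\gamma<1$. Suppose that one of the following holds.
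\begin{enumerate}
\item[(i)] The class $\cP_1$ is convex, and each of its members is $(n,\gamma)$-separated from $\cP_0$. In this case put $\Theta=\cP_1$.
\item[(ii)] The classes are arbitrary, and each member of $\co(\cP_0\cup\cP_1)$ is $(n,\gamma)$-separated from at least one of $\cP_0$ and $\cP_1$. In this case put $\Theta=\cP_0\cup\cP_1$.
\end{enumerate}
Then, for every integer $m\ge0$,
\begin{equation}\label{eq:main}
N(\cP_0,\cP_1)\le m+\frac{24\,n}{\gamma^2}\Big(1+(n-1)\rho_m(\Theta)\Big).
\end{equation}
In particular, if $|\cZ|=K$, then
\begin{equation}\label{eq:mainK}
N(\cP_0,\cP_1)\le\frac{85}{\gamma^2}\,\Psi(n,K).
\end{equation}
\end{theorem}

Both the square and the logarithm are necessary.

\begin{theorem}[Optimality]\label{thm:tight}
There is a universal $c>0$ with the following property. For all $n\ge2$ and $K\ge4$, there are finite classes $\cA_0,\cA_1$ on $K$ outcomes such that
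\[
N(\cA_0,\cA_1)\ge c\,\Psi(n,K),
\]
and, for $a\in\{0,1\}$, every mixture of $\cA_0\cup\cA_1$ that gives weight at least $1/2$ to $\cA_a$ is $(n,1/200)$-separated from $\cA_{1-a}$.

Hence, for $\gamma=1/200$, the bound \eqref{eq:mainK} is attained up to a constant by $(\cA_0,\co(\cA_1))$ in case (i) and by $(\cA_0,\cA_1)$ in case (ii).
\end{theorem}

\textbf{Interpretation of convexity in Theorem~\ref{thm:main}.} The regulator can play the provider's part itself. It places a prior on the compliant types and divides the evidence into blocks of length $n$. Before each block, it selects the licence that the current posterior mean would select. Convexity guarantees that this mean is compliant and so has a profitable licence. Obedience guarantees that no non-compliant type profits from these choices.

The posterior mean may remain far from the true type throughout. What matters is only that the next block, averaged over the posterior, resembles $n$ independent draws from that mean. Any failure of this resemblance forces the regulator's predictions to improve, and they can improve only by a bounded amount. The total discrepancy over all blocks is at most $(n-1)\rho_0$ in relative entropy, whatever the number of blocks and the size of the menu.

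\textbf{Implications for regulators.} For a checklist or a worst-group requirement whose direct audit costs $N$ samples, every obedient mechanism with margin $\gamma$ needs
\[
n\ \ge\ \gamma\sqrt{\frac{N}{85\log(1+\sqrt K)}}.
\]
Longer disclosures and further rounds of questioning cannot lower this bound. If $n$ is held fixed, the profit of some compliant providers must shrink at least as fast as $\sqrt{(\log K)/N}$.

Case (ii) applies to an arbitrary metric $r$. Suppose that every provider in a population closed under routing can prove its score to within $\varepsilon$, in the sense that $Q$ is separated from $\{P:|r(P)-r(Q)|\ge\varepsilon\}$. Then each $Q$ is separated from $\{r\le\tau-\varepsilon\}$ or from $\{r\ge\tau+\varepsilon\}$. The regulator can therefore distinguish these two classes on its own, at the cost given in Theorem~\ref{thm:main}.

\section{Towards Practical Mechanisms and Lower Bounds}

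The mechanisms above assume that a provider knows its evidence distribution exactly. In practice it learns about its system from private evaluations, and learning a distribution on $K$ outcomes takes order $K$ samples. Choosing a profitable licence can take far fewer. Let $\Pi^{\mathrm{ob}}$ be the set of all obedient $n$-sample licences.

\begin{theorem}[Providers need not know their type]\label{thm:private}
Let $|\cZ|=K$, let $\cP_1$ be convex, and suppose that some obedient $n$-sample mechanism has margin $\gamma>0$. There are an integer $T\le6\gamma^{-2}\Psi(n,K)$ and a selection rule $\hat\pi:\cZ^T\to\Pi^{\mathrm{ob}}$ with the following property. A provider of any type $Q\in\cP_1$ that applies $\hat\pi$ to $T$ private samples earns at least $C+\gamma R/2$ in expectation on $n$ fresh samples.
\end{theorem}

Selection followed by evaluation, repeated $O(\gamma^{-2})$ times, is a direct audit. For fixed $C/R$, Theorem~\ref{thm:tight} therefore shows that the total $T+n$ cannot be of smaller order than $\Psi(n,K)$ in general.

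\textbf{Connection to composite hypothesis testing:} A lower bound for testing two composite hypotheses usually requires two priors whose mixtures are close. The next result says that, at a near-quadratic loss, one can always find a single i.i.d.\ law that both hypotheses imitate.

\begin{corollary}\label{cor:pivot}
For arbitrary classes $\cP_0,\cP_1$ on $K$ outcomes, let $n_\star$ be the least $n$ such that every member of $\co(\cP_0\cup\cP_1)$ is $(n,1/5)$-separated from at least one of the two classes. Then $n_\star$ is finite if and only if $N(\cP_0,\cP_1)$ is, and in that case
\[
n_\star\ \le\ N(\cP_0,\cP_1)\ \le\ 2125\,\Psi(n_\star,K).
\]
\end{corollary}

\textbf{Connection to estimation:} Suppose now that the provider declares its whole distribution and the regulator checks the declaration. Let $\Theta$ carry a pseudometric $\dist$. The \emph{goodness-of-fit complexity} $\ngof(\varepsilon)$ is the least $n\ge1$ such that every $Q\in\Theta$ has a test with
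\[
Q^n\phi>3/4,\qquad P^n\phi\le1/4\quad\text{for all }P\in\Theta\text{ with }\dist(P,Q)\ge\varepsilon.
\]
We allow two kinds of convexity. In the first, $\Theta$ is a convex set of distributions. The second is the Gaussian sequence model, where $\Theta=\{\mathcal N(\theta,I):\theta\in\Gamma\}$ for a convex set $\Gamma\subseteq\ell_2$.

\begin{theorem}[Square-root Fano inequality]\label{thm:fano}
Let $\Theta$ be convex in either sense. Suppose that $P_1,\dots,P_M\in\Theta$, with $M\ge4$, are at pairwise distance at least $2\varepsilon$. Suppose also that $\KL(P_a\|S)\le\rho$ for all $a$, for some distribution $S$ and some $\rho>0$. Then
\[
\ngof(\varepsilon)\ \ge\ \frac{\sqrt{\log(M/4)}}{8\rho}.
\]
\end{theorem}

From the same packing, Fano's inequality shows that estimation needs order $(\log M)/\rho$ samples. Theorem~\ref{thm:fano} asks nothing more of the packing: it needs no product structure, symmetry or second-moment calculation.

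Local packings also govern upper bounds for estimation, so we obtain a direct comparison of the two problems. Let $\nest(\varepsilon)$ be the least number of samples for which some estimator has mean squared distance at most $\varepsilon^2$ from the truth, uniformly over $\Theta$.

\begin{corollary}[Testing costs at least the square root of estimation]\label{cor:est}
There is a universal constant $c_1$ such that, in the Gaussian sequence model with the $\ell_2$ distance, every bounded convex $\Gamma\subseteq\ell_2$ and every $\varepsilon>0$ satisfy
\[
\nest(11\varepsilon)\ \le\ c_1\,\varepsilon^2\,\ngof(\varepsilon)^2.
\]
The same holds in $L^2$ distance for every convex class of densities with values in $[1/B,B]$ with respect to a probability measure, with $c_1$ depending only on $B$.
\end{corollary}

If $\Gamma=-\Gamma$, it suffices to test the null $\theta=0$ at separation $\varepsilon/2$. Indeed, subtracting $\theta_0$, halving and adding independent noise turns a draw from $\mathcal N(\theta,I)$ into a draw from $\mathcal N((\theta-\theta_0)/2,I)$, and $(\theta-\theta_0)/2\in\Gamma$.

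\section{Examples}

The following examples show the role of each hypothesis. They use a special case of the construction in Appendix~\ref{app:tight}. An input $X$ is uniform on $h$ prompts, and the model $\theta\in\{\pm1\}^h$ answers $Y=\theta_X$. The admissible words form a code with pairwise inner products at most $h/2$. The code can be split into classes $\cA_0,\cA_1$ with $N(\cA_0,\cA_1)\ge h/300$.

\textbf{Convexity on the non-compliant side allows much larger savings.} Take $\cP_0=\co(\cA_0)$ and $\cP_1=\cA_1$. The test $\mathbf 1\{Y=\theta_X\}$ has mean $1$ under the compliant model $\theta$ and mean at most $3/4$ throughout $\cP_0$. One sample thus gives a constant margin, while a direct audit needs order $h$ samples. This is the credal regime of \citep{singh}. It shows that the convexity of $\cP_1$ in Theorem~\ref{thm:main}(i) cannot be dropped.

\textbf{Retaining routed services restores the square root.} Now take $\cP_0=\cA_0$ and $\cP_1=\co(\cA_1)$. Since $\Psi(n,K)\le n\sqrt K$, Theorem~\ref{thm:main} shows that a constant margin requires order $\sqrt h$ samples. Appendix~\ref{app:tight} shows that this many suffice.

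\textbf{Replaying a prompt escapes the law.} In the previous example, suppose that the regulator can submit the same random prompt twice and obtain conditionally independent answers $Y,Y'$. Let $\bar\theta$ be the mean answer vector declared by a compliant provider. The statistic $(Y-\bar\theta_X)(Y'-\bar\theta_X)$ is bounded by $4$ in absolute value. Its mean is $0$ for that provider and $\|\theta-\bar\theta\|^2/h\ge1/4$ for every model $\theta$ in $\cA_0$. Two queries therefore give a constant margin. Paired observations of this kind are a known device \citep{casalaina,johnson}. Theorem~\ref{thm:main} shows that no design of incentives based on passive evidence can match them here.

\textbf{Testing rates follow from entropy alone.} Suppose that a convex class has $2\varepsilon$-packings with $\log M\gtrsim H(\varepsilon)$ and $\rho\lesssim\varepsilon^2$, where $H(\varepsilon)$ is large. Theorem~\ref{thm:fano} gives $\ngof(\varepsilon)\gtrsim\sqrt{H(\varepsilon)}/\varepsilon^2$. With $H\asymp K$, this is the $\sqrt K/\varepsilon^2$ bound for identity testing \citep{paninski}. With $H\asymp\varepsilon^{-d/\beta}$, it is Ingster's rate $\varepsilon^{-2-d/(2\beta)}$ for $\beta$-smooth functions in $d$ dimensions \citep{ingster}. In these examples $\nest\asymp\varepsilon^2\ngof^2$, so the form of Corollary~\ref{cor:est} cannot be improved.

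\section{Related Work}

We compare our results with work on statistical contracts, interactive proofs and minimax testing, and then give the sources of our tools.

\textbf{Statistical contracts and testability.} The licence model is due to Bates et al.\ \citep{bates}, and the regulatory formulation is that of Singh et al.\ \citep{singh}. Extensions treat heterogeneous agents \citep{shi} and adaptive experimentation \citep{chugg}. Recent work characterises when nontrivial tests exist \citep{larsson} and when power-one sequential tests exist \citep{ram,ramdas}. The last of these papers gives conditions for assembling tests against individual alternatives into one procedure. Theorem~\ref{thm:main} bounds the finite-sample cost of such an assembly. For $n=1$, case (i) reduces to the classical theory of testing between convex sets \citep{lecam,birge}.

\textbf{Interactive proofs for distributions.} Chiesa and Gur \citep{chiesa} show that non-interactive and public-coin proofs give at most a quadratic saving when communication is counted along with samples. Our bound counts only samples and also covers private coins. Herman and Rothblum \citep{herman} construct protocols with about $\sqrt K$ samples for label-invariant properties. In PAC verification, Goldwasser et al.\ \citep{goldwasser} exhibit a quadratic saving, and Mutreja and Shafer \citep{mutreja} prove a square-root lower bound in terms of VC dimension.

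A quadratic relation of a similar kind for testable learning appears in \citep{gollakota}. It uses the birthday argument that $n$ draws cannot distinguish a distribution from a random empirical distribution on many more than $n^2$ points. That argument needs the verifier's guarantee to cover empirical distributions. We make no such assumption, and the logarithm in Theorem~\ref{thm:tight} shows that a purely quadratic bound is false in our setting.

\textbf{Testing versus estimation.} Gerber and Polyanskiy \citep{gerber} drew attention to the relation $\nest\asymp\varepsilon^2\ngof^2$ in the classical nonparametric models. Jia and Polyanskiy \citep{jia} proved a square-root lower bound on testing for compact, convex, orthosymmetric sets in the Gaussian sequence model. Corollary~\ref{cor:est} holds without any symmetry, has no logarithmic factor, and also covers density models. Its final step, from local entropy to an estimator, is the method of Le Cam and Birg\'e \citep{lecam,birge}.

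\textbf{Sources of the proof ideas.} The telescoping argument in Lemma~\ref{lem:block} is a block form of the pinning, or correlation rounding, lemma \citep{montanari,raghavendra}. The same idea underlies information-theoretic de Finetti theorems \citep{brandao,berta}, and Blanc and Valiant \citep{blanc} used it to compare adaptive and oblivious contamination. Our contribution is to use it to choose among tests of simple hypotheses, which we then combine as bets \citep{shafer}. The row-and-column sampling in Theorem~\ref{thm:tight} is adapted from simultaneous-message protocols for equality \citep{ambainis,babai}.

\section{Discussion}

The value of a provider's private information depends on which side of a requirement is convex. When the non-compliant side is convex, one observation can replace an audit whose size is linear in the number of outcomes. When the compliant side is convex, $n$ observations can replace an audit of size at most of order $n^2\log(1+\sqrt K/n)$, and this saving is sometimes achieved. A regulator who needs more must change the evidence, for example by replaying prompts, or must give up retaining all mixtures of compliant services.

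Our results concern independent observations from a fixed type. They bound sample size, and the audits obtained through the minimax theorem need not be computationally efficient. Theorem~\ref{thm:tight} establishes optimality in $n$ and $K$ at a constant margin. We have not determined the optimal joint dependence on a vanishing margin.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

Let $\mu$ be a prior on finitely many types $P_1,\dots,P_M\in\Theta$. Draw an index $J\sim\mu$ and then draw $Z_1,Z_2,\dots$ independently from $P_J$. Let $w_t$ be the vector of posterior weights given $Z_{1:t}$, computed from fixed densities. Set $w_t=\mu$ wherever the denominator in Bayes' rule vanishes. For a weight vector $w$, write $Q_w=\sum_aw_aP_a$. Given $Z_{1:t}$, the next $n$ observations have law $B_t=\sum_aw_{t,a}P_a^n$. Define
\[
\Delta_t:=\E\,\KL\big(B_t\,\|\,Q_{w_t}^n\big).
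\]
We use the standard compensation identity, valid for any distributions $P_a$ and $S$:
\begin{equation}\label{eq:comp}
\sum_aw_a\KL(P_a\|S)=\sum_aw_a\KL\Big(P_a\,\Big\|\,\sum_bw_bP_b\Big)+\KL\Big(\sum_bw_bP_b\,\Big\|\,S\Big).
\end{equation}

\begin{lemma}\label{lem:block}
For all $m\ge0$ and $n\ge1$, we have $\sum_{j\ge0}\Delta_{m+jn}\le(n-1)\rho_m(\Theta)$.
\end{lemma}

\begin{proof}
Put $i_t=\E\,\KL(P_J\|Q_{w_t})=I(J;Z_{t+1}\mid Z_{1:t})\le\log M$. By \eqref{eq:comp}, $Q_{w_t}$ minimises $\E\,\KL(P_J\|S)$ over all predictors $S$ based on $Z_{1:t}$. Hence $i_t$ is nonincreasing and $i_m\le\rho_m(\Theta)$.

Apply \eqref{eq:comp} to the laws $P_a^n$, with weights $w_t$ and $S=Q_{w_t}^n$, and take expectations. This gives
\[
n\,i_t=I(J;Z_{t+1:t+n}\mid Z_{1:t})+\Delta_t=\sum_{l=0}^{n-1}i_{t+l}+\Delta_t .
\]
Therefore $\Delta_t=\sum_{l=1}^{n-1}(i_t-i_{t+l})\le(n-1)(i_t-i_{t+n})$. The sum of these bounds over $t=m,m+n,\dots$ telescopes to at most $(n-1)i_m$.
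\end{proof}

\begin{lemma}\label{lem:gauss}
Let $P_a=\mathcal N(\theta_a,I)$ with $\theta_a\in\ell_2$, and define $\Delta_t$ using $Q_w=\mathcal N(\sum_aw_a\theta_a,I)$ in place of the mixture. Let $v(t)=\E\|\theta_J-\E[\theta_J\mid Z_{1:t}]\|^2$. Then, for every $m\ge0$,
\[
\sum_{j\ge0}\Delta_{m+jn}\le\frac n2\,v(m),\qquad\text{and moreover}\qquad \frac12\,v(1)\le I(J;Z_1).
\]
\end{lemma}

\begin{proof}
The projection onto the span of the $\theta_a$ is sufficient for all the laws involved, so we may work in finite dimension. Extend $v$ to real $t\ge0$ as the minimum mean squared error given $\sqrt t\,\theta_J+\xi$, where $\xi$ is standard normal. This function is nonincreasing. The I--MMSE formula \citep{guo} states that $I(J;\sqrt t\,\theta_J+\xi)=\frac12\int_0^tv(u)\,du$. By sufficiency of the sample mean, this equals $I(J;Z_{1:t})$ at integer $t$. Taking $t=1$ gives the second claim.

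Since $\KL(\mathcal N(\theta,I)\|\mathcal N(\theta',I))=\|\theta-\theta'\|^2/2$, identity \eqref{eq:comp} gives
\[
\Delta_t=\frac n2v(t)-\frac12\int_t^{t+n}v(u)\,du\le\frac n2\big(v(t)-v(t+n)\big).
\]
The first claim follows by telescoping.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\mathcal X$ be a nonempty compact convex set, let $(f_a)$ be a family of continuous affine real functions on it, and let $b\in\mathbb R$. Suppose that for every finitely supported prior $\mu$, some $x\in\mathcal X$ satisfies $\sum_a\mu_af_a(x)\le b$. Then some $x\in\mathcal X$ satisfies $f_a(x)\le b$ for all $a$.
\end{lemma}

\begin{proof}
For finitely many indices $a_1,\dots,a_M$, the image of $\mathcal X$ under $(f_{a_1},\dots,f_{a_M})$ is compact and convex. If it missed $(-\infty,b]^M$, a strictly separating hyperplane would give a prior that violates the hypothesis. The closed sets $\{f_a\le b\}$ thus have the finite intersection property, and compactness finishes the proof.
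\end{proof}

\begin{lemma}\label{lem:K}
If $|\cZ|=K$ and $n\ge1$, there is an integer $m$ such that, for every class $\Theta$,
\[
\max\{m,n\}\le\frac{\Psi(n,K)}{\log2},\qquad n^2\rho_m(\Theta)\le2\Psi(n,K).
\]
\end{lemma}

\begin{proof}
Let $m_z$ count the occurrences of $z$ in $m$ draws, and predict $S(z)=(m_z+1)/(m+K)$. For $P(z)>0$, the binomial law gives $\E[1/(m_z+1)]\le1/((m+1)P(z))$. Jensen's inequality then yields
\[
\rho_m(\Theta)\le\log\frac{m+K}{m+1}\le\log\Big(1+\frac K{m+1}\Big).
\]
If $n\le\sqrt K$, take $m=n^2$. Then $\Psi\ge n^2\log2$ and $\log(1+K/n^2)\le2\log(1+\sqrt K/n)$. If $n>\sqrt K$, take $m=\lfloor n\sqrt K\rfloor$. Then $\Psi\ge n\sqrt K\log2$ and $n^2\rho_m\le n\sqrt K\le2\Psi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:menu}}

For the first assertion, take $\phi=\pi/R$. Conversely, given a separating test $\phi$ for $Q$, put
\[
\pi=C+\min\{C,R-C\}\Big(\phi-\sup_{P\in\cP_0}P^n\phi\Big).
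\]
This licence takes values in $[0,R]$, is obedient, and gives $Q$ the stated margin.

In an interactive protocol, obedience means that no strategy earns more than $C$ for a type in $\cP_0$. Fix a profitable strategy of $Q$, and draw the $n$ observations in advance. Let $\pi(z_{1:n})$ be the expected payment under this strategy given the observations, averaged over the randomness of both parties. Any other type can use the same strategy, so $P^n\pi\le C$ on $\cP_0$. Also $Q^n\pi>C+\gamma R$.

If only the expected number of samples is bounded, pay zero whenever the protocol asks for more than $\lceil2n/\gamma\rceil$ of them. This preserves obedience. By Markov's inequality, it costs $Q$ at most $\gamma R/2$. \qed

\section{Proof of Theorem~\ref{thm:main} and Its Consequences}\label{app:main}

\subsection*{Proof of Theorem~\ref{thm:main}}

In both cases the hypotheses force $\cP_0\cap\cP_1=\emptyset$. We may assume that $D:=(n-1)\rho_m(\Theta)$ is finite. Put
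\[
k=\Big\lceil\frac{45(1+D)}{2\gamma^2}\Big\rceil\le\frac{24(1+D)}{\gamma^2},\qquad u=\frac{2k\gamma^2}9\ge5(1+D),\qquad N=m+kn .
\]
For $0\le j<k$, let $t_j=m+jn$ and let $Y_j=Z_{t_j+1:t_j+n}$ be the $j$th block. Fix a finitely supported prior $\mu$ on $\Theta$ and use the notation of Appendix~\ref{app:aux}.

\textbf{Step 1: choosing the bets.} For every weight vector $w$ there are a side $a\in\{0,1\}$ and a test $\phi$ with
\begin{equation}\label{eq:select}
Q_w^n\phi-\sup_{P\in\cP_a}P^n\phi>\gamma .
\end{equation}
In case (i) we always take $a=0$. For fixed $(a,\phi)$, condition \eqref{eq:select} is open in $w$. Finitely many pairs therefore cover the compact simplex of weights, and taking the first applicable pair is a measurable selection.

Let $(a_j,\phi_j)$ be the pair selected for $w_{t_j}$. Define the gains and their totals against each side by
\[
G_j=\phi_j(Y_j)-\sup_{P\in\cP_{a_j}}P^n\phi_j,\qquad S_a=\sum_{j<k}G_j\mathbf 1\{a_j=a\}.
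\]
Given $Z_{1:t_j}$, the gain $G_j$ lies in a known interval of length one. Say that side $a$ is \emph{refuted} if $S_a\ge k\gamma/3$.

\textbf{Step 2: the true side is rarely refuted.} Under $P^N$ with $P\in\cP_a$, each term of $S_a$ has nonpositive conditional mean. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:sound}
P^N(\text{side }a\text{ is refuted})\le\exp\big(-2(k\gamma/3)^2/k\big)=e^{-u}\le e^{-5}.
\end{equation}

\textbf{Step 3: some side is usually refuted.} Let $\mathbb M=\int P^N\,d\mu(P)$. Let $\mathbb S$ be the law under which $Z_{1:m}$ has the same distribution as under $\mathbb M$, and each block $Y_j$ has conditional law $Q_{w_{t_j}}^n$ given the past. By the chain rule and Lemma~\ref{lem:block},
\[
\KL(\mathbb M\|\mathbb S)=\sum_{j<k}\Delta_{t_j}\le D .
\]
Let $F$ be the event that neither side is refuted. On $F$ we have $\sum_jG_j<2k\gamma/3$. Under $\mathbb S$, each $G_j$ has conditional mean greater than $\gamma$, by \eqref{eq:select}. The Azuma--Hoeffding inequality gives $\mathbb S(F)\le e^{-u}$. Data processing gives $\KL(\mathbb M\|\mathbb S)\ge u\,\mathbb M(F)-\log2$. Hence
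\begin{equation}\label{eq:complete}
\mathbb M(F)\le\frac{D+\log2}{u}\le\frac15 .
\end{equation}

\textbf{Step 4: removing the prior.} Let $\psi$ accept the provider exactly when side $0$ is refuted. We claim that, for any finitely supported prior on $\cP_0\cup\cP_1$, this construction gives a test with average error at most $1/4$.

In case (ii), use that prior as $\mu$. An error requires either that $F$ occurs or that the true side is refuted. By \eqref{eq:sound} and \eqref{eq:complete}, the average error is at most $1/5+e^{-5}<1/4$.

In case (i), let $\mu$ be the prior conditioned on $\cP_1$, or any point mass in $\cP_1$ if that class has no weight. Side $1$ is never refuted, so $\psi$ rejects exactly on $F$. The average error on $\cP_1$ is at most $1/5$, and the error at each point of $\cP_0$ is at most $e^{-5}$. This proves the claim.

Let $\lambda$ be the dominating measure. The tests form a weak-$*$ compact convex subset of $L^\infty(\lambda^N)$, and the error at each type is a continuous affine function of the test. Lemma~\ref{lem:minimax} gives a single test whose error is at most $1/4$ at every type. This proves \eqref{eq:main}.

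With $m$ from Lemma~\ref{lem:K}, the right side of \eqref{eq:main} is at most $\gamma^{-2}(25/\log2+48)\Psi(n,K)$. This proves \eqref{eq:mainK}. \qed

\subsection*{Proof of Theorem~\ref{thm:private}}

Take $m$ from Lemma~\ref{lem:K}, and put $D=(n-1)\rho_m(\cP_1)$, $k=\lfloor2D/\gamma^2\rfloor+1$ and $T=m+(k-1)n$. Then $T\le(1/\log2+4\gamma^{-2})\Psi\le6\gamma^{-2}\Psi$.

Fix a finitely supported prior on $\cP_1$. By Lemma~\ref{lem:block}, some $t=m+jn\le T$ has $\Delta_t\le D/k\le\gamma^2/2$. By the inequalities of Pinsker and Jensen, the expected total variation distance between $B_t$ and $Q_{w_t}^n$ is at most $\gamma/2$. After $t$ private samples, select an obedient licence $\pi$ with $Q_{w_t}^n\pi>C+\gamma R$. One exists because $Q_{w_t}\in\cP_1$. Given these $t$ samples, the fresh evidence has law $B_t$. The average payoff is therefore at least $C+\gamma R/2$.

The rules $\cZ^T\to\Pi^{\mathrm{ob}}$ form a compact convex set in finite dimension, and the payoff of each type is affine in the rule. Applying Lemma~\ref{lem:minimax} to the negative payoffs completes the proof. \qed

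\subsection*{Proof of Corollary~\ref{cor:pivot}}

The upper bound is \eqref{eq:mainK} with $\gamma=1/5$. For the lower bound, let $\psi$ be a direct audit of size $N$. If $Q^N\psi\ge1/2$, then $\psi$ separates $Q$ from $\cP_0$ with a gap of at least $1/4$. Otherwise $1-\psi$ separates $Q$ from $\cP_1$ with a gap of at least $1/4$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\textbf{The construction.} Fix integers $h,d\ge1$ and a number $\eta\in(0,1]$, and put $L=hd^2$. View a word $\theta\in\{\pm1\}^L$ as $h$ matrices of size $d\times d$, with entries $\theta_{bij}$. A draw from $P_\theta$ is a tuple $(b,i,j,U,V)$. The indices $(b,i,j)$ are uniform. Given these, $U,V\in\{\pm1\}^d$ have independent entries with
\[
\E U_l=\eta\,\theta_{bil},\qquad \E V_l=\eta\,\theta_{blj}.
\]
Thus one observation shows a noisy row and a noisy column of one matrix. There are $hd^24^d$ outcomes.

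Let $\mathcal V\subseteq\{\pm1\}^L$ be maximal subject to $\langle\theta,\theta'\rangle\le L/2$ for distinct members. By Hoeffding's inequality, each member excludes at most a fraction $e^{-L/8}$ of the cube. Hence $M:=|\mathcal V|\ge e^{L/8}>1$.

\textbf{Claim 1.} \emph{The family $\{P_\theta:\theta\in\mathcal V\}$ has a partition into nonempty classes $\cA_0,\cA_1$ with $N(\cA_0,\cA_1)\ge hd/(300\eta^2)$.}

Let $f_\theta$ be the density of $P_\theta^N$ with respect to the uniform distribution, and take norms with respect to that distribution. Then
\[
\|f_\theta\|_2^2=(1+\eta^2)^{2dN}\le e^{2dN\eta^2}.
\]
Suppose first that $L\ge32$, and let $N=\lfloor L/(32d\eta^2)\rfloor$. For independent uniform signs $\sigma_\theta$,
\[
\E_\sigma\Big\|\frac1M\sum_\theta\sigma_\theta f_\theta\Big\|_2^2\le\frac{e^{2dN\eta^2}}M\le e^{-L/16}<\frac14 .
\]
Fix signs for which this norm is less than $1/2$, and let $\cA_1$ consist of the types with positive sign. A direct audit $\psi$ of size $N$ would give $M^{-1}\sum_\theta\sigma_\theta P_\theta^N(2\psi-1)\ge1/2$. This contradicts the Cauchy--Schwarz inequality. Both classes are nonempty, since otherwise a constant test would give the same contradiction. Hence $N(\cA_0,\cA_1)>hd/(32\eta^2)$.

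If $L<32$, take any partition into nonempty classes. A direct audit of size $N$ forces $\|f_\theta-f_{\theta'}\|_1\ge1$ for words in different classes. Since $\|f_\theta-1\|_1\le(e^{2dN\eta^2}-1)^{1/2}$, we obtain
\[
N\ge\frac{\log(5/4)}{2d\eta^2}\ge\frac{L}{300\,d\eta^2}.
\]
This proves Claim 1.

\textbf{Claim 2.} \emph{Let $A=2^{19}$ and $n\ge2$. Suppose that $n\eta^2\ge A\sqrt h$, or that $h=\eta=1$. Then every mixture $Q$ giving weight at least $1/2$ to $\cA_a$ is $(n,1/200)$-separated from $\cA_{1-a}$.}

Let $\bar\theta\in[-1,1]^L$ be the mean word of the mixture. A word $\theta$ from $\cA_{1-a}$ has weight at most $1/2$, so $\langle\theta,\bar\theta\rangle\le3L/4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:far}
\|\theta-\bar\theta\|^2/L\ge1/16 .
\end{equation}
For observations $z=(b,i,j,U,V)$ and $z'=(b',i',j',U',V')$, compare the row of the first with the column of the second at the entry where they cross:
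\[
g(z,z')=h\,\mathbf 1\{b=b'\}\,\big(U_{j'}-\eta\bar\theta_{bij'}\big)\big(V'_i-\eta\bar\theta_{bij'}\big).
\]
Let $Z,Z'$ be independent draws from any mixture, with mean word $\vartheta$. The indices are independent of the mixture component. Given all the indices, and on the event $b=b'$, the two factors are therefore independent, and each has mean $\eta(\vartheta_{bij'}-\bar\theta_{bij'})$. Each factor is also bounded by $2$ in absolute value. It follows that
\[
\E g=\eta^2\frac{\|\vartheta-\bar\theta\|^2}L,\qquad \E g^2\le16h,\qquad|\E[g\mid Z]|\le4\eta,\qquad|\E[g\mid Z']|\le4\eta .
\]
The mean is $0$ under $Q$. By \eqref{eq:far}, it is at least $\eta^2/16$ throughout $\cA_{1-a}$.

If $h=\eta=1$, the test $(4-g(Z_1,Z_2))/8$ has a gap of at least $1/128$. If $n\eta^2\ge A\sqrt h$, let $W$ be the average of $g(Z_s,Z_t)$ over ordered pairs $s\ne t$. The variance formula for a U-statistic of order two gives
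\[
\operatorname{Var}W\le\frac4n\cdot16\eta^2+\frac2{n(n-1)}\cdot16h\le\frac{64\eta^2}n+\frac{64h}{n^2}.
\]
By Chebyshev's inequality, each error probability of the test $\mathbf 1\{W<\eta^2/32\}$ is at most
\[
2^{16}\Big(\frac1{n\eta^2}+\frac h{n^2\eta^4}\Big)\le2^{16}\big(2^{-19}+2^{-38}\big)<\frac14 .
\]
The gap is then greater than $1/2$. This proves Claim 2.

\textbf{Completing the proof.} Put $h_0=\max\{1,\lfloor(n/A)^2\rfloor\}$, so that $n^2\lesssim h_0\le n^2$. Any of the $K$ outcomes not used by the construction receive probability zero.

Suppose that $4h_0\le K$. Take $h=h_0$, $\eta=1$, and the largest $d\ge1$ with $hd^24^d\le K$. Claim 2 applies, because either $n\ge A\sqrt h$ or $h=1$. Maximality of $d$ gives
\[
K/n^2\le K/h<(d+1)^24^{d+1}\le16^{2d},
\]
so $\log(1+\sqrt K/n)\le3d$. Claim 1 now gives $N(\cA_0,\cA_1)\gtrsim n^2d\gtrsim\Psi(n,K)$.

Suppose instead that $4h_0>K$. As $K\ge4$, we have $2\le h_0\le(n/A)^2$. Take $d=1$, $h=\lfloor K/4\rfloor$ and $\eta^2=A\sqrt h/n\le1$. Claim 2 applies again, and Claim 1 gives
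\[
N(\cA_0,\cA_1)\ge\frac{n\sqrt h}{300A}\gtrsim n\sqrt K\ge\Psi(n,K).
\]
Finally, replacing $\cA_1$ by its convex hull cannot decrease the audit complexity. \qed

\section{Proofs of Theorem~\ref{thm:fano} and Corollary~\ref{cor:est}}

\subsection*{Proof of Theorem~\ref{thm:fano}}

Assume that $n=\ngof(\varepsilon)$ is finite, and let $J$ be uniform on $\{1,\dots,M\}$. Define $Q_w$ as in Lemma~\ref{lem:block} or Lemma~\ref{lem:gauss}, according to the kind of convexity. In both cases $Q_w\in\Theta$. By \eqref{eq:comp}, $I(J;Z_{1:t})\le t\rho$ for every $t$.

\textbf{Step 1: a block with small discrepancy.} In the mixture case put $m=0$, and in the Gaussian case put $m=1$. The two lemmas give $\sum_{j\ge0}\Delta_{m+jn}\le n\rho$. With $k=\lceil32n\rho\rceil$, there is thus a time $t=m+jn$, with $j<k$, such that
\begin{equation}\label{eq:goodtime}
\Delta_t\le1/32,\qquad t\le m+32n^2\rho .
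\end{equation}
We need the bound $I(J;Z_{1:t})\le32n^2\rho^2$. In the mixture case it follows at once.

In the Gaussian case we choose the time a little more carefully. The proof of Lemma~\ref{lem:gauss} applies at real times, with $Z_{1:t}$ replaced by the observation of Brownian motion with drift $\theta_J$ up to time $t$. The next $n$ unit increments are again independent draws from $P_J$. Write $I(t)=\frac12\int_0^tv$ for the information at time $t$. It satisfies $I(1)\le\rho$ and is concave, so $I(t)\le t\rho$ for $t\ge1$. Since
\[
\Delta_t=\frac12\int_0^n\big(v(t)-v(t+s)\big)\,ds,
\]
integration in $t$ gives $\int_{t_0}^\infty\Delta_t\,dt\le n^2v(t_0)/4$ for every $t_0\ge0$.

If $16n^2\rho\ge1$, take $t_0=1$ and use $v(1)\le2\rho$. Some $t\in[1,1+16n^2\rho]$ then has $\Delta_t\le1/32$, and $I(t)\le32n^2\rho^2$.

The case $16n^2\rho<1$ cannot occur. In that case Pinsker's inequality would place every $P_a^n$ within total variation distance $\sqrt{n\rho/2}<1/4$ of $S^n$. But the test for $P_1$ shows that $P_1^n$ and $P_2^n$ are at distance greater than $1/2$.

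In both cases we now have a time $t$ with $\Delta_t\le1/32$ at which the data carry information at most $32n^2\rho^2$ about $J$.

\textbf{Step 2: decoding the type.} For each weight vector $w'$, choose a goodness-of-fit test $\phi_{w'}$ for $Q_{w'}$. The inequality $Q_w^n\phi_{w'}>3/4$ holds for all $w$ near $w'$. By compactness, we can select measurably from the data up to time $t$ a centre $\hat Q\in\Theta$ and its test $\phi$, such that $Q_{w_t}^n\phi>3/4$.

Apply $\phi$ to the next $n$ observations. By the inequalities of Pinsker and Jensen,
\[
\E\phi\ge\frac34-\sqrt{\Delta_t/2}\ge\frac58 .
\]
Let $p=\Pr(\dist(P_J,\hat Q)<\varepsilon)$. Given $J$ and the past, the next block has law $P_J^n$. Hence $\E\phi\le p+(1-p)/4$, and so $p\ge1/2$.

At most one member of the packing is at distance less than $\varepsilon$ from $\hat Q$. The index $J$ can therefore be recovered at time $t$ with probability at least $1/2$. Fano's inequality gives
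\[
\tfrac12\log M\le32n^2\rho^2+\log2,
\]
which is the stated bound. \qed

\subsection*{Proof of Corollary~\ref{cor:est}}

Consider the Gaussian model, and assume that $n=\ngof(\varepsilon)$ is finite. If $\Gamma$ has diameter at most $2\varepsilon$, estimation needs no samples. Otherwise convexity provides two points at distance exactly $\varepsilon$, and Pinsker's inequality gives $n\varepsilon^2\ge1$.

\textbf{Step 1: local entropy.} Let $\mathsf B(\theta_0,r)$ denote the closed ball in $\Gamma$ with centre $\theta_0\in\Gamma$. Apply Theorem~\ref{thm:fano} with $\rho=8\varepsilon^2$. Every $2\varepsilon$-separated subset of $\mathsf B(\theta_0,4\varepsilon)$ then has at most $e^H$ points, where
\[
1\le H:=\log4+4096\,n^2\varepsilon^4\lesssim n^2\varepsilon^4 .
\]
Contraction towards $\theta_0$ maps $\Gamma$ into itself. So for every $r\ge4\varepsilon$, an $r/2$-separated subset of $\mathsf B(\theta_0,r)$ also has at most $e^H$ points. That ball is therefore covered by at most $e^H$ balls of radius $r/2$.

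Let $\mathcal S$ be a maximal $2\varepsilon$-separated subset of $\Gamma$. By induction on $j\ge0$,
\begin{equation}\label{eq:count}
|\mathcal S\cap\mathsf B(\theta_0,2^j\cdot4\varepsilon)|\le e^{(j+1)H}.
\end{equation}
Since $\Gamma$ is bounded, $\mathcal S$ is finite.

\textbf{Step 2: the estimator.} Take $N=\lceil4H/\varepsilon^2\rceil\lesssim\varepsilon^2n^2$ observations, with mean $\bar Z$. Let $\hat\theta$ maximise $\Lambda(s)=2\langle\bar Z,s\rangle-\|s\|^2$ over $\mathcal S$. For the true parameter $\theta$, choose $s_0\in\mathcal S$ with $\|\theta-s_0\|\le2\varepsilon$.

If $x:=\|s-s_0\|\ge8\varepsilon$, then $\Lambda(s)-\Lambda(s_0)$ is normal, with variance $4x^2/N$ and mean
\[
2\langle\theta-s_0,s-s_0\rangle-x^2\le-x^2/2 .
\]
Hence $\Pr(\hat\theta=s)\le e^{-Nx^2/32}$. By \eqref{eq:count}, for every $j\ge1$,
\[
\Pr\big(2^j\cdot4\varepsilon\le\|\hat\theta-s_0\|<2^{j+1}\cdot4\varepsilon\big)\le\exp\big((j+2)H-4^jN\varepsilon^2/2\big)\le e^{-4^j}.
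\]
It follows that $\E\|\hat\theta-s_0\|^2\le64\varepsilon^2(1+\sum_{j\ge1}4^je^{-4^j})\le70\varepsilon^2$. By Minkowski's inequality, $\E\|\hat\theta-\theta\|^2\le(11\varepsilon)^2$.

\textbf{Density classes.} Here $\KL(p\|q)\le B\|p-q\|_2^2$. In the nontrivial case, Pinsker's inequality gives $n\varepsilon^2\ge1/(2B)$. Step 1 holds with $\rho=16B\varepsilon^2$, and so with $H\lesssim B^2n^2\varepsilon^4$.

In Step 2, use $\Lambda(s)=\frac2N\sum_is(Z_i)-\|s\|_2^2$. The bound on the mean of $\Lambda(s)-\Lambda(s_0)$ is unchanged. The function $s-s_0$ is bounded by $B$ and has variance at most $Bx^2$, so Bernstein's inequality gives $\Pr(\hat\theta=s)\le e^{-Nx^2/(38B)}$. Taking $N=\lceil5BH/\varepsilon^2\rceil$ gives the same bounds on the shells, and hence the same risk. \qed

\end{document}
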